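# PROJECTION AND CONTRACTION ALGORITHMS AND LOWER BOUNDS FOR VARIATIONAL INEQUALITIES WHOSE MINIMUM-NORM SOLUTION LIES IN A PERMUTED BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the operator evaluations that a deterministic method needs for a variational inequality in $\ell^2$ whose minimum-norm solution satisfies $|x_i|\le a_i$ in the given coordinates, after an unknown permutation, or after an unknown rotation. Put $t_i=a_i/r$. For pseudomonotone operators with modulus of continuity $\omega$, a projection and contraction algorithm reaches residual $4\omega(r)$ with $O(1+\Phi)$ evaluations, where $\Phi$ is $\sum\log(1+t_i^2)$, $\sum\min\{t_i,t_i^2\}$ and $\sum t_i^2$, respectively. The second bound is attained without knowledge of $a$ or $\omega$. For Hölder exponents at most $1/2$, these orders are optimal for every $a\in\ell^2$. For monotone operators with any Hölder exponent in $(0,1]$, we find the exact order of the optimal residual for every permuted box. For $a_i=1/i$ and monotone Lipschitz operators, the three optimal residuals after $N$ evaluations have orders $N^{-3/2}$, $N^{-3/2}\log N$ and $N^{-1}$.

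**Keywords.** Projection and contraction method; Minimum-norm solution; Oracle complexity; Pseudomonotone mapping; Hilbert cube.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of $H=\ell^2$ and let $Q:H\to H$. We consider the problem

$$\text{find } x\in C \text{ such that } \langle Qx,y-x\rangle\ge0\quad\forall y\in C.\tag{VIP}$$

Its solution set is denoted by $\Omega$, and its solution of least norm by $x^\dagger$.

Building on the extragradient method [1] and the projection and contraction method [2], Tan and Li [3] gave two algorithms that converge strongly to $x^\dagger$ when $Q$ is pseudomonotone, uniformly continuous and sequentially weakly continuous. One of them is

$$\begin{cases}u_n=(1-\tau_n)(x_n+\alpha_n(x_n-x_{n-1})),\qquad d_n=Proj_C(u_n-\beta\chi_nQu_n),\\ \delta_n=u_n-d_n-\beta\chi_n(Qu_n-Qd_n),\qquad x_{n+1}=u_n-\psi\gamma_n\delta_n,\end{cases}\tag{1.1}$$

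where $\chi_n$ comes from a line search. Their non-Lipschitz test problem [3, Example 4.3] is posed on the Hilbert cube $\{x:|x_i|\le1/i\}$. There the coefficients of $x^\dagger$ are known to decay, but (1.1) is not designed to exploit this. We ask how much such decay can be worth, and how much of the gain survives when the positions of the large coefficients are unknown.

For $0\ne a\in\ell^2$ with $a_i\ge0$, we compare three hypotheses $x^\dagger\in S(a)$, each with an associated function $\Phi_S$.

| $S$ | $S(a)$ | $\Phi_S(t)$ |
|---|---|---|
| $B$ | the box $\{x:\lvert x_i\rvert\le a_i\ \forall i\}$ | $\sum_i\log(1+t_i^2)$ |
| $P$ | the union of all coordinate permutations of $B(a)$ | $\sum_i\min\{\lvert t_i\rvert,t_i^2\}$ |
| $R$ | the union of all rotations of $B(a)$, that is, the ball of radius $\lVert a\rVert$ | $\sum_it_i^2$ |

The classical rates use only a bound on $\|x^\dagger\|$. After $N$ steps, the residual has order $N^{-\nu/2}$ for pseudomonotone $\nu$-Hölder operators [4]. For monotone Lipschitz operators the optimal order is $N^{-1}$ [5]; see [6] for accelerated methods in the Hölder case.

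The closest earlier works exploit a known convex feasible set. Bullins et al. [7] bounded the complexity of Lipschitz convex minimization by a sequential fat-shattering dimension, and settled $\ell_p$ balls up to logarithms. Loginov et al. [8] combined extragradient steps, deep cuts and Steiner points. For monotone Lipschitz operators on an $\ell_1$ ball they obtained a weak gap of order $N^{-2}$, up to logarithms. In finite dimensions, Anagnostides et al. [9] combined extragradient steps with the ellipsoid method. The set $P(a)$ is not convex, and estimates up to logarithms cannot separate $B(a)$ from $P(a)$ for the Hilbert cube.

This paper proves the following results. The case $R$ is included for comparison.

(1) For pseudomonotone $Q$ with modulus $\omega$ and any $C$, Algorithm 3.1 reaches residual $4\omega(r)$ with $O(1+\Phi_P(x^\dagger/r))$ evaluations. It needs no information about $x^\dagger$ or $\omega$. If it is told that $x^\dagger\in B(a)$, then $O(1+\Phi_B(a/r))$ evaluations suffice.

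(2) For Hölder exponents $\nu\le1/2$, these bounds are optimal among deterministic methods for every $a$, up to factors depending only on $\nu$. Thus one algorithm is optimal on all permuted boxes simultaneously. For general moduli, our lower bound on $P(a)$ loses a logarithm.

(3) For monotone $\nu$-Hölder operators with $0<\nu\le1$, the optimal deterministic residual on $P(a)$ has exact order $r_N^\nu/\sqrt N$, where $\Phi_P(a/r_N)=N$.

Only evaluations of $Q$ are counted. The algorithms use exact barycentres, and we make no claim about arithmetic cost.

Several ideas are borrowed. These are the centre-of-gravity method [10], the change-of-measure analysis of Bayesian prediction [11], switching between two kinds of cuts [12], accuracy certificates [13], recursive regularization [14], and resisting oracles [15].

Section 2 fixes the model. Section 3 contains the algorithms and the lower bounds. Section 4 evaluates the bounds in examples and applies them to the algorithms of [3]. Section 5 concludes.

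## 2. Preliminaries

An operator $Q$ is *monotone* if $\langle Qx-Qy,x-y\rangle\ge0$ for all $x,y\in H$. It is *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$. For continuous pseudomonotone $Q$, Minty's lemma gives

$$\Omega=\{x\in C:\langle Qy,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{2.1}$$

In particular, $\Omega$ is closed and convex.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies

$$\omega(r)\min\{1,t/r\}\le\omega(t)\qquad(r,t>0).\tag{2.2}$$

Let $\mathcal N_C$ denote the normal cone. The *residual* of $x\in C$ is
$$\operatorname{res}(x)=\operatorname{dist}(0,Qx+\mathcal N_C(x)).$$
It dominates $\|x-Proj_C(x-Qx)\|$, and equals $\|Qx\|$ when $C=H$. We write $U(u,r)$ for the closed ball with centre $u$ and radius $r$. If $C$ meets the interior of this ball, then $\mathcal N_{C\cap U(u,r)}=\mathcal N_C+\mathcal N_{U(u,r)}$. The expression $0/\|0\|$ means a fixed unit vector.

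A *deterministic method* knows $C$, $\omega$ and $S(a)$. It evaluates $Q$ at adaptively chosen points of $H$ and returns a point of $C$. Worst cases are taken over all admissible pairs $(C,Q)$.

For $\lambda\ge1$ we have

$$\Phi_S(\lambda t)\le\lambda^2\Phi_S(t)\quad(S=B,P,R),\qquad \Phi_S(\lambda t)\ge\lambda\Phi_S(t)\quad(S=P,R).\tag{2.3}$$

Log-concavity of probability measures on Euclidean spaces is preserved by products, affine images, weak limits and reweighting by a log-concave function [16]. We also use two classical lemmas.

**Lemma 2.1** (Grünbaum's inequality, see [17]). *A real random variable $Y$ with a log-concave law satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$.*

**Lemma 2.2** ([18]). *Let $f_1,\dots,f_m$ be affine functions with $\min_jf_j\le\gamma$ on a nonempty convex set $G$. Then some convex combination of the $f_j$ is at most $\gamma$ on $G$.*

## 3. Main Results

We work under the following conditions.

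(C1) $C$ is closed and convex, and $\Omega\neq\emptyset$.

(C2) $Q$ is pseudomonotone on $H$, and $\|Qx-Qy\|\le\omega(\|x-y\|)$ for a modulus $\omega$.

### 3.1. Pseudomonotone operators

Fix $r>0$ and a nonnegative $b\in\ell^2$, and put $s=r/8$. Let $\eta_1,\eta_2,\dots$ be independent with density $\frac12e^{-|y|}$, and let $\xi_i=(s+b_i)\eta_i$. For $v\in H$, the series $\xi(v)=\sum v_i\xi_i$ converges almost surely and in $L^2$. The map $v\mapsto\xi(v)$ is bounded from $H$ to $L^2$.

Given unit vectors $v_1,\dots,v_{n-1}$, define $u_n\in H$ recursively by

$$\langle u_n,v\rangle=\frac{\mathbb E[\xi(v)W_{n-1}]}{\mathbb EW_{n-1}}\quad\forall v\in H,\tag{3.1}$$

where
$$W_n=\prod_{j\le n}e^{-(2+Y_j)_+},\qquad Y_j=\frac{\xi(v_j)-\langle u_j,v_j\rangle}{s}.$$
This rule is deterministic, since $\xi$ is only a variable of integration.

---

**Algorithm 3.1** A barycentric projection and contraction method

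**Initialization:** Choose $r>0$ and $b$. Set $n=1$.

**Step 1.** Compute $u_n$ by (3.1). If $\operatorname{dist}(u_n,C)\ge r/2$, let $v_n$ be the unit vector in the direction $u_n-Proj_Cu_n$ and begin the next iteration.

**Step 2.** Let $d_n$ minimize $\langle Qu_n,\cdot\rangle$ on $C\cap U(u_n,r)$. Take $\mu_n\ge0$ with
$$\mu_n(u_n-d_n)-Qu_n\in\mathcal N_C(d_n),\qquad\mu_n(r-\|u_n-d_n\|)=0.$$
Put $g_n=\mu_n(u_n-d_n)-(Qu_n-Qd_n)$.

**Step 3.** If $\|g_n\|>4\|Qu_n-Qd_n\|$, put $v_n=g_n/\|g_n\|$. Otherwise *mark* $d_n$ and put $v_n=u_n/\|u_n\|$. Begin the next iteration.

**Output:** a marked point of least norm.

---

The multiplier $\mu_n$ exists by the sum rule for normal cones. If $\mu_n>0$, then $d_n$ and $g_n/\mu_n$ are the vectors $d_n$ and $\delta_n$ of (1.1) with $\beta\chi_n=1/\mu_n$. The main change from (1.1) is the choice of $u_n$.

Put $h(t)=t+e^{-t}-1$ and $\beta_i=b_i/s$, and define

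$$D(x)=\sum_i\left[\log(1+\beta_i)-\frac{\beta_i}{1+\beta_i}+\frac{h(|x_i|/s)}{1+\beta_i}\right].$$

**Lemma 3.1.** *Let $u_1,\dots,u_n$ be given by (3.1), for arbitrary unit vectors $v_j$. If $x\in H$ satisfies $\langle v_j,u_j-x\rangle\ge r/2$ for all $j\le n$, then $n\le8D(x)$. Moreover,*

$$D(x)\le64\,\Phi_P(x/r)\ \text{ if } b=0,\qquad D(x)\le96\,\Phi_B(b/r)\ \text{ if } x\in B(b).\tag{3.2}$$

*Proof.* The joint law of $\xi(v_1),\dots,\xi(v_j)$ is log-concave. After reweighting by $W_{j-1}$, the variable $Y_j$ is therefore log-concave, and it has mean zero by (3.1). Lemma 2.1 gives
$$\mathbb EW_j/\mathbb EW_{j-1}\le1-(1-e^{-2})/e<e^{-3/8}.$$
Hence $-\log\mathbb EW_n\ge3n/8$.

Let $\mathbb P_m$ be the law obtained by replacing $\xi_i$ with $x_i+s\eta_i$ for $i\le m$. We have $\mathbb E|x_i+s\eta_i|=|x_i|+se^{-|x_i|/s}$. It follows that the relative entropy of $x_i+s\eta_i$ with respect to $\xi_i$ is the $i$th term of $D(x)$. Jensen's inequality then yields
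$$-\log\mathbb EW_n\le D(x)+\sum_{j\le n}\mathbb E_m(2+Y_j)_+ .$$
As $m\to\infty$, the modified variable $Y_j$ converges in $L^2$ to
$$\eta(v_j)-\langle v_j,u_j-x\rangle/s\le\eta(v_j)-4,$$
where $\eta(v)=\sum v_i\eta_i$. Since $(y-2)_+\le y^2/8$ and $\mathbb E\eta(v_j)^2=2$, each summand has limit at most $1/4$. Thus $3n/8\le D(x)+n/4$, which proves the first assertion.

For (3.2), note that $h(t)\le\min\{t,t^2/2\}$. Comparing derivatives gives
$$\log(1+t)-\frac t{1+t}\le\frac12\log(1+t^2).$$
Treating $t\le1$ and $t\ge1$ separately gives
$$\frac{h(t)}{1+t}\le\frac{t^2}{1+t^2}\le\log(1+t^2).$$
Now use the monotonicity of $h$ and apply (2.3) with $\lambda=8$. □

**Lemma 3.2.** *Let $x\in C$. If iteration $n$ ends in Step 1, then $\langle v_n,u_n-x\rangle\ge r/2$. Otherwise $g_n\in Qd_n+\mathcal N_C(d_n)$ and*

$$\langle g_n,u_n-x\rangle\ge r\|g_n\|-2r\|Qu_n-Qd_n\|+\langle Qd_n,d_n-x\rangle.\tag{3.3}$$

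*Proof.* The first assertion follows from the characterization of $Proj_C$. The inclusion follows from Step 2, and gives $\langle g_n,d_n-x\rangle\ge\langle Qd_n,d_n-x\rangle$. Put $e_n=Qu_n-Qd_n$. By complementarity,
$$\langle g_n,u_n-d_n\rangle\ge r\mu_n\|u_n-d_n\|-r\|e_n\|\ge r\|g_n\|-2r\|e_n\|.$$
Adding the two inequalities proves (3.3). □

**Theorem 3.1.** *Assume (C1) and (C2). After any $n>8D(x^\dagger)$ iterations, which use at most $2n$ evaluations, Algorithm 3.1 has an output $\hat x$ satisfying*
$$\operatorname{res}(\hat x)\le4\omega(r),\qquad\|\hat x\|\le\|x^\dagger\|+\tfrac32r.$$
*With $b=0$, it suffices that $n>512\,\Phi_P(x^\dagger/r)$. With $b=a$ and $x^\dagger\in B(a)$, it suffices that $n>768\,\Phi_B(a/r)$.*

*If $Q$ is also sequentially weakly continuous on $C$, then such outputs converge strongly to $x^\dagger$ as $r\to0$.*

*Proof.* Every marked point has residual at most $\|g_j\|\le4\omega(r)$. By Lemma 3.2 and (2.1), every iteration without a mark satisfies $\langle v_j,u_j-x^\dagger\rangle\ge r/2$. By Lemma 3.1, this inequality fails for some $j\le n$. For that index, $d_j$ is marked and
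$$\|u_j\|-\|x^\dagger\|\le\langle v_j,u_j-x^\dagger\rangle<r/2.$$
Since $\|d_j-u_j\|\le r$, the norm bound follows. The iteration counts come from (3.2).

For the last assertion we use the argument of [19]. Let outputs $\hat x_k$, with radii tending to zero, converge weakly to $z\in C$. If $Qz=0$, then $z\in\Omega$. Otherwise $\liminf\|Q\hat x_k\|>0$. For $y\in C$, put
$$y_k=y+\operatorname{res}(\hat x_k)\,\|y-\hat x_k\|\,\frac{Q\hat x_k}{\|Q\hat x_k\|^2}.$$
Then $y_k\to y$ and $\langle Q\hat x_k,y_k-\hat x_k\rangle\ge0$, so $\langle Qy_k,y_k-\hat x_k\rangle\ge0$. In the limit $\langle Qy,y-z\rangle\ge0$, and again $z\in\Omega$. The norm bound forces $z=x^\dagger$ and $\|\hat x_k\|\to\|x^\dagger\|$. Since the outputs are bounded, strong convergence follows. □

### 3.2. Monotone operators

Let $G$ be nonempty, closed and convex, let $F$ be monotone, and let $r'>0$. A *run on $(G,F,r')$* performs Steps 1 and 2 with $(G,F,r')$ in place of $(C,Q,r)$. The points $u_j$ follow a specified rule, and Step 3 is replaced by $v_j=g_j/\|g_j\|$. The run is *complete* if every $x\in G$ satisfies $\langle v_j,u_j-x\rangle<r'/2$ for some $j$.

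**Lemma 3.3.** *Suppose that $\|Fx-Fy\|\le2\omega(r')$ whenever $\|x-y\|\le r'$. A complete run yields convex weights $\lambda_j$ such that its result $\bar x=\sum\lambda_jd_j\in G$ satisfies*

$$\langle Fx,\bar x-x\rangle\le\sum_j\lambda_j\langle Fd_j,d_j-x\rangle\le4r'\omega(r')\qquad\forall x\in G.\tag{3.4}$$

*Proof.* Given $x\in G$, take $j$ as in the definition of completeness. By Lemma 3.2, iteration $j$ reaches Step 2. As $\langle g_j,u_j-x\rangle\le r'\|g_j\|/2$, inequality (3.3) gives $\langle Fd_j,d_j-x\rangle\le4r'\omega(r')$. Lemma 2.2 supplies the weights, without further evaluations. The first inequality in (3.4) is monotonicity. □

---

**Algorithm 3.2** A localized method for monotone problems

**Initialization:** Choose $r$, $b$ and an integer $n\ge\max\{1,D(x^\dagger)\}$. Put
$$K=\{x:D(x)\le n\},\qquad\rho=r\sqrt n,\qquad\kappa=\frac{\omega(r)}{rn},\qquad F=Q+\kappa(I-Proj_K).$$

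**Step 1.** Let $G=\{x\in C:\operatorname{dist}(x,K)\le3\rho\}$. Let $x_0$ be the result of a run on $(G,F,r)$ with rule (3.1) and $4624n+1$ iterations.

**Step 2.** Define $C_0=C$ and, successively,
$$\rho_k=2^{1-k}\rho,\qquad r_k=k2^{1-k}r,\qquad C_k=C_{k-1}\cap U(x_{k-1},\rho_k).$$
For $k=1,\dots,n$, let $x_k$ be the result of a run on $(C_k,F,r_k)$ with $\lfloor4n/k^2\rfloor+1$ iterations. Use the rule $u_1=x_{k-1}$, $u_{j+1}=u_j-\frac{r_k}2v_j$.

**Output:** a minimizer $z$ of $\langle Fx_n,\cdot\rangle$ on $C_{n+1}$.

---

**Theorem 3.2.** *Assume (C1) and (C2), with $Q$ monotone and $\omega(t)=Lt^\nu$, $0<\nu\le1$. Algorithm 3.2 is well defined, uses at most $10^4n$ evaluations, and gives*
$$\operatorname{res}(z)\le c_\nu Lr^\nu/\sqrt n,$$
*where $c_\nu$ depends only on $\nu$.*

*Proof.* The set $K$ is closed and convex and contains $x^\dagger$. The operator $F$ is monotone. By (2.2), $\|Fx-Fy\|\le2\omega(\|x-y\|)$ when $\|x-y\|\le r$. Also $r_k\le r$ for all $k$.

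We first check that the runs are complete. The function $h$ is convex and $h(2t)\le4h(t)$, so $h(t+t')\le2h(t)+t'^2$. Consequently,
$$D(x+y)\le2D(x)+\|y\|^2/s^2.$$
Thus $D\le578n$ on $G$, and Lemma 3.1 shows that the first run is complete.

In Step 2, the inequality $\langle v_j,u_j-x\rangle\ge r_k/2$ implies
$$\|u_{j+1}-x\|^2\le\|u_j-x\|^2-r_k^2/4.$$
For $x\in C_k$, this can hold for at most the first $4\rho_k^2/r_k^2=4n/k^2$ indices. These runs are therefore complete too. Summing their lengths gives the evaluation count.

For $d\in C$ we have $\langle Fd,d-x^\dagger\rangle\ge\kappa\operatorname{dist}(d,K)^2$. Take $x=x^\dagger$ in (3.4) for the first run. Convexity gives $\operatorname{dist}(x_0,K)\le2\rho$, so $C_1\subset G$. Put $\gamma_0=4r\omega(r)$ and $\gamma_k=4r_k\omega(r_k)$ for $k\ge1$. Then (3.4) gives

$$\langle Fz,x_{k-1}-z\rangle\le\gamma_{k-1}\qquad(1\le k\le n+1).\tag{3.5}$$

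Let $\varepsilon_k=\operatorname{dist}(0,Fz+\mathcal N_{C_k}(z))$. We claim that
$$\varepsilon_{k-1}\le\varepsilon_k+\gamma_{k-1}/\rho_k.$$
Put $w=(z-x_{k-1})/\rho_k$. By the sum rule, every $g\in Fz+\mathcal N_{C_k}(z)$ has the form $g=g'+\lambda w$. Here $g'\in Fz+\mathcal N_{C_{k-1}}(z)$ and $\lambda\ge0$, with $\lambda=0$ unless $\|w\|=1$. If $\lambda>0$, then (3.5) gives
$$-\gamma_{k-1}/\rho_k\le\langle Fz,w\rangle\le\langle g',w\rangle\le\langle g,w\rangle.$$
The components of $g$ and $g'$ orthogonal to $w$ agree. Hence $\|g'\|^2\le\|g\|^2+(\gamma_{k-1}/\rho_k)^2$, which proves the claim.

Finally, $\varepsilon_{n+1}\le\|Fz-Fx_n\|\le2\omega(2^{-n}\sqrt n\,r)$ and $\|Fz-Qz\|\le3\kappa\rho$. Therefore
$$\operatorname{res}(z)\le2\omega(2^{-n}\sqrt n\,r)+\frac1{\sqrt n}\Big(7\omega(r)+8\sum_{k\ge1}k\,\omega(k2^{1-k}r)\Big).$$
Substituting $\omega(t)=Lt^\nu$ completes the proof. □

### 3.3. Lower bounds

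Put $\Psi_B(t)=\sum_i\min\{1,t_i^2\}$, $\Psi_P=\Phi_P$ and $\Psi_R=\Phi_R$.

In the next lemma, an adversary receives arbitrary points $y_1,\dots,y_N\in H$ one at a time. After each point it may append one affine function to a list $z_1,z_2,\dots$. Each function has a finitely supported gradient of norm one. Let $m_k$ be the length of the list after round $k$, and let $m=m_N\le N$.

**Lemma 3.4.** *Let $t\in\ell^2$ be nonnegative and let $N\ge1$. If $\Phi_S(t)\ge16N$, the adversary can ensure that*

*(a) $\max_{j\le m_k}z_j(y_k)\ge1$ for every $k$;*

*(b) some finitely supported $x^*\in S(t)$ satisfies $z_j(x^*)\le0$ for all $j\le m$.*

*If $\Psi_S(t)\ge16N$, it can ensure (a), (b) and also*

*(c) $\max_{j\le m}z_j(y_k)=\max_{j\le m_k}z_j(y_k)$ for every $k$;*

*(d) $\frac14\|p\|^2\le\|\sum_jp_j\nabla z_j\|^2\le2\|p\|^2$ for every $p\in\mathbb R^m$.*

*Proof.* We use two kinds of blocks of affine functions.

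*Sign blocks.* Greedily choose disjoint finite index sets $J$ with $1\le\sum_{i\in J}\min\{1,t_i^2\}<2$. Their number $N_1$ satisfies $\Psi_B(t)\le2N_1+1$. Let $t_J$ be the restriction of $t$ to $J$ and put $w_J=t_J/\|t_J\|$. The coordinates of $w_J$ are dominated by those of $t$. The block consists of the two functions $1\mp\langle w_J,x\rangle$. It *closes* when one of them is listed, and the other is then discarded.

*Needle blocks.* For each $i$ with $t_i\ge4$, take a set $J$ of $M=2\lfloor t_i/4\rfloor$ coordinates, these sets being disjoint. The block consists of the functions
$$\frac1{\sqrt M}\Big(2M-\sum_{l\in J}x_l\Big)\qquad\text{and}\qquad x_l\quad(l\in J).$$
It closes when $M/2$ of its coordinate functions are listed. Its unlisted coordinate functions are then discarded. Closing all needle blocks takes at least $N_2=\sum_i\lfloor t_i/4\rfloor$ rounds.

At every point, an open block contains a function with value at least $1$. This is clear for sign blocks. In a needle block, if the first function is less than $1$, then $\sum_Jx_l>M$, so some $x_l>1$.

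The adversary uses blocks of one kind only. In round $k$ it selects, among all functions not yet discarded, one that is largest at $y_k$. It appends this function unless it is already listed. Discarded functions never return, so (c) holds. If $N\le N_1$ for sign blocks, or $N\le N_2$ for needle blocks, some block is open at the start of every round. This gives (a).

For sign blocks the listed gradients are orthonormal, and a signed sum of the $w_J$ is a point of $B(t)$ satisfying (b).

For needle blocks, the Gram matrix of the listed gradients differs from the identity by at most $1/\sqrt2$ in norm. This gives (d). In each block, place the value $2M\le t_i$ at one unlisted coordinate and zero elsewhere. The resulting point lies in $P(t)$ and satisfies (b).

We now count rounds. If $\Psi_B(t)\ge16N$, then $N_1\ge N$. Since
$$\Phi_P(t)\le4\Psi_B(t)+8N_2\le8N_1+8N_2+4,$$
the inequality $\Phi_P(t)\ge16N$ forces $\max\{N_1,N_2\}\ge N$. If $\Phi_R(t)\ge16N$, use $N$ sign blocks whose vectors $w_J$ are distinct coordinate vectors.

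It remains to obtain (a) and (b) when $\Phi_B(t)\ge16N$. For this we also allow bisection. Keep an interval for each coordinate, initially $[-t_i,t_i]$. In round $k$, choose a coordinate $i$ whose interval has midpoint $c$ and half-length $\ell\ge2$. Choose $\sigma=\pm1$ with $\sigma((y_k)_i-c)\ge0$, and list $\sigma(x_i-c)+\ell/2$. Keep the part of the interval where this function is nonpositive; its half-length is $\ell/4$.

This gives (a), and the final midpoints give (b). Bisection can continue for $N_3=\sum_i\#\{k\ge0:4^{-k}t_i\ge2\}$ rounds. Separating the indices with $t_i<2$ from the others gives
$$\Phi_B(t)\le2\Psi_B(t)+5N_3\le4N_1+5N_3+2.$$
Hence $\max\{N_1,N_3\}\ge N$. □

The next lemma produces pseudomonotone operators from ordered families of functions.

**Lemma 3.5.** *Let $\mathcal F$ be a family of differentiable convex functions that is totally ordered pointwise and has a greatest element $f_*$. Assign to each $x$ some $f_x\in\mathcal F$ such that either $f_x(x)=1$, or $f_x=f_*$ and $f_*(x)<1$. Then $x\mapsto\nabla f_x(x)$ is pseudomonotone.*

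*Proof.* Suppose that $\langle\nabla f_x(x),y-x\rangle\ge0>\langle\nabla f_y(y),y-x\rangle$. Convexity gives $f_x(y)\ge f_x(x)$ and $f_y(x)>f_y(y)$. Thus $f_x\ne f_y$, and the smaller of the two equals $1$ at its own point.

If $f_y\le f_x$, then $1=f_y(y)<f_y(x)\le f_x(x)\le1$, which is impossible.

If $f_x\le f_y$, then $1=f_x(x)\le f_x(y)\le f_y(y)\le1$. The nonnegative function $f_y-f_x$ vanishes at $y$, so $\nabla f_x(y)=\nabla f_y(y)$. Convexity now gives $f_x(x)>f_x(y)=1$, again a contradiction. □

**Theorem 3.3.** *Let $C=H$, $S\in\{B,P,R\}$, $r>0$ and $N\ge1$, and let $\omega$ be a modulus. Consider a deterministic method that makes fewer than $N$ evaluations. In each case below there is a sequentially weakly continuous $Q$ satisfying (C1) and (C2), with $x^\dagger\in S(a)$, such that the stated bound holds at every evaluated point and at the output.*

*(i) If $\Phi_S(a/r)\ge16N$ and $\omega(t)/\sqrt t$ is nonincreasing, then $\operatorname{res}\ge\omega(r)/3$.*

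*(ii) If $\Psi_S(a/r)\ge16N$, then $\operatorname{res}\ge\frac1{18}\,\omega\big(r/\log(4N)\big)$.*

*(iii) If $\Psi_S(a/r)\ge16N$, then $Q$ can be taken monotone, with $\operatorname{res}\ge\omega(r)/(16\sqrt N)$.*

*Proof.* Apply Lemma 3.4 with $t=a/r$. The points $ry_1,\dots,ry_N$ are the evaluated points followed by the output, repeated if necessary.

In each case we construct an operator $F$ from the final list and take $Qx=cF(x/r)$, with $c$ fixed in advance. We show that $F(y_k)$ is determined by $z_1,\dots,z_{m_k}$. The adversary can then answer each evaluation when it is made, consistently with the final operator.

Let $I$ be a nonempty finite set containing the supports of $x^*$ and of all $\nabla z_j$. Each $F$ will depend continuously on the coordinates in $I$ alone, and its zero set will be
$$Z=\{x:x_i=x_i^*\ \ \forall i\in I\}.$$
Thus $Q$ is sequentially weakly continuous and $x^\dagger=rx^*\in S(a)$.

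(i) Extend the list by the functions $\pm(x_i-x_i^*)$, $i\in I$. The sets
$$K_{j,\theta}=\{z_1\le0,\ \dots,\ z_{j-1}\le0,\ z_j\le\theta\},\qquad\theta\ge0,$$
form a chain whose least element is $Z$.

If $\operatorname{dist}(x,Z)<1$, put $K(x)=Z$. Otherwise take the first $j$ with $\operatorname{dist}(x,K_{j,0})\ge1$. The function $\theta\mapsto\operatorname{dist}(x,K_{j,\theta})$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. It is less than $1$ for large $\theta$. Let $K(x)=K_{j,\theta}$ for the least $\theta$ at which it equals $1$. Define
$$Fx=x-Proj_{K(x)}x.$$
Lemma 3.5, applied to the squared distance functions, shows that $F$ is pseudomonotone. Also $\|Fx\|=\min\{1,\operatorname{dist}(x,Z)\}$. By (a), $F(y_k)$ has norm one and is determined by the first $m_k$ functions.

To estimate the modulus, let $\delta=\|x-x'\|$. By symmetry, assume that $K=K(x)\subset K'=K(x')$. If $K\ne K'$, then $\operatorname{dist}(x',K')=1$, so
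$$\|Proj_Kx-Proj_{K'}x\|^2\le\operatorname{dist}(x,K)^2-\operatorname{dist}(x,K')^2\le1-(1-\delta)_+^2\le2\delta.$$
The map $x\mapsto x-Proj_{K'}x$ is nonexpansive. Therefore
$$\|Fx-Fx'\|\le\min\{2,\delta+\sqrt{2\delta}\}\le3\min\{1,\sqrt\delta\}.$$
The assumption on $\omega$ allows $c=\omega(r)/3$.

(ii) Put $\Lambda=\log(4N)$. Form a list of affine functions $\zeta_j$ consisting, in this order, of
$$\Lambda(z_j(x)-1)\ \ (j\le m),\qquad\Lambda(z_j(2x^*-x)-1)\ \ (j\le m),\qquad\pm(x_i-x_i^*)-\log(8|I|)\ \ (i\in I).$$
By (d), the linear part $A$ of $x\mapsto\zeta(x)$ satisfies $\|A\|^2\le6\Lambda^2$. Put
$$E_j=\sum_{l\le j}e^{\zeta_l},\qquad p_j=\min\{E_j,1\}-\min\{E_{j-1},1\},\qquad F=\frac{A^*p}{\Lambda\|p\|}.$$
Note that $p_1>0$. The field $A^*p$ is the one in Lemma 3.5 for the family $E_{j-1}+\theta e^{\zeta_j}$, $0\le\theta\le1$. Multiplication by a positive scalar function preserves pseudomonotonicity, so $F$ is pseudomonotone.

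The greatest function $f_*$ satisfies $f_*(x^*)\le3/4$. Hence $\nabla f_x(x)\ne0$ whenever $f_x(x)=1$. Moreover, $f_*$ is symmetric about $x^*$ and strictly convex in the coordinates of $I$. The zero set of $F$ is therefore $Z$.

As a function of $\zeta$, the vector $p$ is locally Lipschitz. Off the null set where some $E_j=1$, let $k$ be the first index with $E_k>1$. Then
$$dp_j=p_j\,d\zeta_j\ \ (j<k),\qquad dp_k=-\sum_{j<k}p_j\,d\zeta_j,\qquad dp_j=0\ \ (j>k).$$
If there is no such $k$, the first formula holds for all $j$. In either case $\|dp\|\le\sqrt2\,\|p\|\,\|d\zeta\|$, so $p/\|p\|$ is $\sqrt2$-Lipschitz in $\zeta$. Together with $\|F\|\le\sqrt6$, this gives
$$\|Fx-Fx'\|\le9\min\{1,\Lambda\|x-x'\|\}.$$
By (2.2), we may take $c=\omega(r/\Lambda)/9$.

At $y_k$, property (a) gives $E_{m_k}\ge1$. Thus $p$ is supported on, and determined by, the first $m_k$ functions. Property (d) gives $\|F(y_k)\|\ge1/2$.

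(iii) Extend the list by $\pm\epsilon(x_i-x_i^*)$, $i\in I$. Choose $0<\epsilon\le1$ so small that these functions are at most $1$ at every $y_k$. The linear part $A$ of the extended list satisfies $\|A\|\le2$. For a vector $z$ of function values, put $\sigma_0=0$ and
$$\lambda=\big(\max_jz_j-1\big)_+,\qquad\sigma_j=\big(\max_{l\le j}z_l-\lambda\big)_+,\qquad p_j=\sigma_j-\sigma_{j-1}.$$
Then $p$ lies in $\Delta=\{q\ge0:\sum q_j\le1\}$, and $\sum p_j=1$ if $\max_jz_j\ge1$. Also $\sigma_j-z_j+\lambda\ge0$, with equality whenever $p_j>0$.

Let $T$ be the partial-sum matrix, so that $Tp=\sigma$. The relations above imply
$$\langle Tp-z,q-p\rangle\ge0\qquad\forall q\in\Delta.$$
We have $\langle Tq,q\rangle=\frac12\|q\|^2+\frac12(\sum q_j)^2$. Adding the inequalities for two vectors $z$ and $z'$ therefore yields
$$\langle p-p',z-z'\rangle\ge\tfrac12\|p-p'\|^2.$$
Hence $Fx=A^*p(z(x))$ is monotone and $8$-Lipschitz, and $\|F\|\le2$. By (2.2), we may take $c=\omega(r)/8$.

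If $p_j>0$, then $z_j(x)>0$. So whenever $p\neq0$, property (b) gives
$$\langle Fx,x-x^*\rangle\ge\sum_jp_jz_j(x)>0.$$
Since $p=0$ exactly on $Z$, the zero set of $F$ is $Z$.

At $y_k$, properties (a) and (c) show that $p$ has sum one and is supported on, and determined by, the first $m_k\le N$ functions. By (d), $\|F(y_k)\|\ge\|p\|/2\ge1/(2\sqrt N)$. □

**Corollary 3.1.** *Let $\omega(t)=Lt^\nu$. Consider deterministic methods for problems satisfying (C1), (C2) and $x^\dagger\in S(a)$. All implied constants depend only on $\nu$.*

*(i) Let $0<\nu\le1/2$ and $S\in\{B,P,R\}$. The least number $N(r)$ of evaluations that guarantees residual at most $Lr^\nu$ satisfies*
$$1+N(r)\asymp1+\Phi_S(a/r).$$

*(ii) Let $0<\nu\le1$ and $S\in\{P,R\}$, and restrict to monotone $Q$. Define $r_N$ by $\Phi_S(a/r_N)=N$. For $N\ge10^4$, the optimal worst-case residual after $N$ evaluations has order $Lr_N^\nu/\sqrt N$.*

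*Proof.* For $S=P,R$ and $x\in S(a)$ we have $\Phi_P(x/r)\le\Phi_S(a/r)$.

For (i), apply Theorem 3.1 with radius $4^{-1/\nu}r$ and Theorem 3.3(i) with radius $4^{1/\nu}r$. Then use (2.3).

For the upper bound in (ii), apply Theorem 3.2 with $b=0$, $n=\lfloor N/10^4\rfloor$ and $r=(64N/n)r_N$. By (2.3) and (3.2), $D(x^\dagger)\le n$. For the lower bound, apply Theorem 3.3(iii) with $N+1$ in place of $N$ and $r=r_N/32$. □

## 4. Examples

**Example 4.1** (Hilbert cubes). Let $a_i=i^{-p}$ with $p>1/2$, and let $r\le1/2$. Comparison with integrals gives
$$\Phi_B(a/r)\asymp\Psi_B(a/r)\asymp r^{-1/p},$$
with constants depending on $p$. Theorems 3.2 and 3.3(iii) therefore extend Corollary 3.1(ii) to $S=B$ for these sequences.

The function $\Phi_P(a/r)$ has order $r^{-1/p}$ if $p<1$, order $r^{-1}\log(1/r)$ if $p=1$, and order $r^{-1}$ if $p>1$. Not knowing the order of the coordinates thus costs a constant factor for $p<1$ and a power of $r$ for $p>1$. The cube of [3, Example 4.3] is the critical case $p=1$. Its optimal residuals after $N$ evaluations are shown in Table 1.

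TABLE 1. Exact orders for deterministic methods when $a_i=1/i$

| Operators | $x^\dagger\in B(a)$ | $x^\dagger\in P(a)$ | $x^\dagger\in R(a)$ |
|---|---|---|---|
| Pseudomonotone, $0<\nu\le\frac12$ | $N^{-\nu}$ | $N^{-\nu}(\log N)^\nu$ | $N^{-\nu/2}$ |
| Monotone, $0<\nu\le1$ | $N^{-\nu-1/2}$ | $N^{-\nu-1/2}(\log N)^\nu$ | $N^{-(1+\nu)/2}$ |

**Example 4.2** (Sparse solutions). Suppose that $x^\dagger$ has at most $k$ nonzero coordinates, each of absolute value at most one. Let $\nu\le1/2$ and $r\le1/2$. By Corollary 3.1(i), the number of evaluations needed for residual $Lr^\nu$ has order $k\log(1/r)$ if the support is known. It has order $k/r$ if only the basis is known, and order $k/r^2$ if the basis is unknown as well. In particular, no deterministic method has a uniform linear rate for problems whose minimum-norm solution is an unknown coordinate vector.

**Example 4.3** (The algorithms of [3]). Take $C=H$ and $x_0=x_1=0$. Both algorithms of [3], including their line searches, commute with orthogonal transformations. Every point of $R(a)$ can be rotated onto the segment $[0,a]\subset B(a)$. Hence the lower bounds of Theorem 3.3 for $R(a)$ apply to these algorithms even on problems with $x^\dagger\in B(a)$. For every choice of their parameters, their worst-case residual is at least of the order in the last column of Table 1. Algorithms 3.1 and 3.2 attain the first column.

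**Remark 4.1.** Let $\mathcal S\subset H$ be any union of permuted boxes, convex or not. Algorithm 3.1 with $b=0$ does not depend on $a$. So for $\nu\le1/2$, the hypothesis $x^\dagger\in\mathcal S$ gives
$$1+N(r)\asymp1+\sup_{x\in\mathcal S}\Phi_P(x/r).$$
For the unit ball of $\ell_q$ with $0<q\le2$, and for $r\le1$, this has order $r^{-\max\{1,q\}}$.

## 5. Conclusions

The projection and contraction direction of [3] can exploit decay in the coefficients of $x^\dagger$ once the next point is chosen as a barycentre. On every permuted box, the resulting bounds have the optimal deterministic order for pseudomonotone operators with Hölder exponent at most $1/2$, and for monotone operators with any Hölder exponent.

Three questions are not settled here. For pseudomonotone operators with exponent above $1/2$, Theorem 3.3(ii) loses a logarithm. For a known box, Theorem 3.3(ii) and (iii) use $\Psi_B$, which can be much smaller than $\Phi_B$ when $a$ decays faster than every power. Finally, our lower bounds do not cover randomized methods.

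## References

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Èkonom. i Mat. Metody 12 (1976), 747-756.

[2] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69-76.

[3] B. Tan, S. Li, Revisiting projection and contraction algorithms for solving variational inequalities and applications, Appl. Set-Valued Anal. Optim. 4 (2022), 167-183.

[4] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277-310.

[5] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. ICML, 2021.

[6] Y. Zhang, Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators, arXiv:2606.22392.

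[7] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687.

[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

[9] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[10] A.Yu. Levin, On an algorithm for the minimization of convex functions, Soviet Math. Dokl. 6 (1965), 286-290.

[11] S.M. Kakade, A.Y. Ng, Online bounds for Bayesian algorithms, Adv. Neural Inf. Process. Syst. 17, 2005.

[12] B.T. Polyak, A general method for solving extremal problems, Soviet Math. Dokl. 8 (1967), 593-597.

[13] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52-78.

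[14] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Adv. Neural Inf. Process. Syst. 31, 2018.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239-252.

[17] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307-358.

[18] K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617-622.

[19] P.T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 176 (2018), 399-409.
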